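# How much data do variable importances need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease Impurity (MDI) importance of totally randomized trees has an exact expression when the sample is infinite. We ask how many observations are needed to estimate it from $p$ categorical inputs when nothing is assumed about the output. We show that the answer is controlled by the redundancy of the inputs. For every given input distribution, $(p/\varepsilon)^{O(R)}$ observations determine all importances to accuracy $\varepsilon$, where $R$ measures how well information stored in the inputs resists random erasures. We then consider unknown inputs, generated within $K$ latent classes by arbitrary mechanisms from independent hidden sources. If each source affects at most $\Delta\ge3$ inputs, and two inputs share at most $\Delta$ sources, the minimax sample size satisfies
$$\log N\asymp\log K+\varepsilon^{-\Delta}\log p+\varepsilon^{1-\Delta}\log^2p .$$
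No sparsity, smoothness or decay of correlations is required. By contrast, the sum of the importances requires exponentially many observations. Our bounds also cover problems on which trees and polynomial regression fail up to depth or degree of order $p/\log p$.

## 1 Motivation

Variable importances are most useful when the inputs are numerous and dependent, and when little is known about their effect on the output. Louppe et al. (2013) showed that the MDI of totally randomized trees is a sound target in this generality. It divides the information about the output among the inputs, accounts for interactions of all orders, and vanishes exactly on irrelevant variables. Their analysis, however, assumes an infinite sample. Their formula conditions on up to $p-1$ variables, which suggests that exponentially many observations are needed to evaluate it.

Later guarantees typically restrict the output. Scornet (2023) proves consistency of MDI in additive models with independent inputs. For the closely related Shapley importances, Williamson and Feng (2020) start from sufficiently accurate regression estimates, and a recent preprint (arXiv:2612.43029) derives minimax rates for prediction classes of limited complexity. An arbitrary function of $p$ inputs cannot be learned from few observations, so these results do not apply to it.

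The closest work is that of Chandrasekaran et al. (2026). They assume that a Poincaré inequality holds after conditioning on any subset of the inputs, and prove that random erasures suppress all functions orthogonal to low-degree polynomials. For such weakly dependent inputs, polynomial regression can therefore approximate the conditional expectations that enter MDI. We claim no novelty for an upper bound in that regime. For strongly dependent inputs, both their assumption and their conclusion can fail.

In this work we give a bound for every input distribution, and we determine the sample complexity of a nonparametric family of unknown ones. Section 2 recalls MDI and defines redundancy. Section 3 gives the general bound, and Section 4 gives matching upper and lower bounds for inputs with hidden common causes. Section 5 discusses variants, Section 6 works out an example beyond the reach of trees and polynomials, and Section 7 concludes.

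## 2 Background

### 2.1 Variable importances

Let $V=\{X_1,\dots,X_p\}$ be the inputs and $Y$ the output, each with at most $q$ values. We identify inputs with their indices, write $P$ for the joint law and $\mu$ for the law of the inputs, and use natural logarithms. The conditional law of $Y$ given the inputs is arbitrary throughout.

Louppe et al. (2013, Theorem 1) showed that the asymptotic MDI of fully developed totally randomized trees is
$$Imp(X_m)=\sum_{k=0}^{p-1}\frac1{C_p^k}\frac1{p-k}\sum_{B\in\mathcal P_k(V^{-m})}I(X_m;Y|B),\tag{1}$$
where $C_p^k$ is the binomial coefficient and $\mathcal P_k(V^{-m})$ contains the subsets of size $k$ of $V^{-m}=V\setminus\{X_m\}$. This is the Shapley value of the game $B\mapsto I(B;Y)$ (Sutera et al., 2021).

A *$\delta$-subspace* of a set of inputs is a random subset that omits each input independently with probability $\delta$. By the beta integral (Owen, 1972),
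$$Imp(X_m)=\int_0^1\mathbb E\,I(X_m;Y|B_\delta)\,d\delta,\tag{2}$$
where $B_\delta$ is a $\delta$-subspace of $V^{-m}$.

Our starting point is a remark of Louppe et al.: each of the $p$ levels of Equation 1 contributes at most $H(Y)/p$. In Equation 2, this means that the range $\delta<\varepsilon$ contributes at most $\varepsilon H(Y)$. We thus only need to learn what survives the erasure of a fraction $\varepsilon$ of the inputs.

### 2.2 Redundancy

Let $D$ denote relative entropy and let $S$ be a $\delta$-subspace of $V$. For a law $\nu\ll\mu$ with marginals $\nu_S$, the information lost to erasure is
$$\mathrm{loss}_\delta(\nu)=D(\nu\|\mu)-\mathbb E\,D(\nu_S\|\mu_S).$$
We define the *redundancy* $R_\mu(\delta)$ as the smallest $R\ge1/\delta$ such that
$$D(\nu\|\mu)\le R\,\big(1+\mathrm{loss}_\delta(\nu)\big)\qquad\text{for all }\nu\ll\mu.\tag{3}$$
It measures how much information the inputs can store per unit lost, and it is finite for every $\mu$. It equals $1/\delta$ for independent inputs, and it is of order $p$ for a random word of a good error-correcting code.

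Without the constant 1, Equation 3 is a strong data processing inequality (Ahlswede and Gács, 1976), also known in this setting as block factorization of entropy (Caputo and Parisi, 2021). We impose it on $\mu$ only, and not on its conditional laws.

Finally, for $\varepsilon\le1/4$, let
$$\bar R_\mu(\varepsilon)=\max\big\{(j+1)R_\mu(2^j\varepsilon):\ j\ge0,\ 2^j\varepsilon\le1/4\big\}\ \le\ R_\mu(\varepsilon)\log_2(1/\varepsilon).$$

## 3 Sample size for an arbitrary input distribution

Let us first suppose that the input law is known, or is close to a member of a finite list.

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $0<\gamma<1$. Let $\mathcal M$ be a finite list of input laws, each a mixture of at most $K$ laws with $\bar R(\varepsilon)\le R$. There is an estimator $\hat P$ with the following property. If the input law of $P$ is within total variation distance $\varepsilon^2$ of a member of $\mathcal M$, and*
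$$N\ge C\varepsilon^{-4}\Big(\log(|\mathcal M|/\gamma)+K\,(p/\varepsilon)^{CR}\Big),$$
*then, from $N$ independent observations and with probability at least $1-\gamma$,*
$$\max_m\ \sum_{k=0}^{p-1}\frac1{C_p^k}\frac1{p-k}\sum_{B\in\mathcal P_k(V^{-m})}\big|I_{\hat P}(X_m;Y|B)-I_P(X_m;Y|B)\big|\le C\varepsilon.$$
*The constant $C$ depends only on $q$.*

*Proof.* See Appendix B. □

Because the absolute values are inside the sums, Theorem 1 recovers the whole decomposition of each importance. For bounded redundancy and fixed accuracy, polynomially many observations suffice, although the output has exponentially many parameters.

The main ingredient is the following approximation result. All norms are in $L^2(\mu)$.

**Theorem 2.** *Suppose that $\mu(x_i|x_B)\ge b$ for all $x$ and all $i\notin B$, with $0<b\le1/3$. Let $0<\delta,\lambda\le1/2$ and $R=R_\mu(\delta/2)$. The functions of the inputs with values in $[0,1]$ can be partitioned into at most*
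$$\exp\big((p/b)^{CR\log(1/\lambda)}\big)$$
*cells, so that any $f,f'$ in the same cell satisfy*
$$\mathbb E_S\big\|\mathbb E[f-f'|X_S]\big\|^2\le2\lambda$$
*for a $\delta$-subspace $S$. The constant $C$ is absolute.*

*Proof.* See Appendix C. □

The positivity assumption is absent from Theorem 1 because a negligible perturbation enforces it without increasing redundancy.

The proof counts the slow modes of a Markov chain through its powers, in the spirit of Diaconis and Saloff-Coste (1996) and Arora et al. (2010). The difficulty is that Equation 3 controls only an average loss, whereas counting slow modes requires exponentially small probabilities. We show that Equation 3 remains valid when the erasures are chosen adversarially at a relative entropy cost. The coupling we use for this is inspired by Marton (1986).

## 4 Inputs with unknown common causes

Let us now remove all knowledge of the input law. We say that the inputs have *fan-out $\Delta$* if
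$$X_i=\varphi_i\big((U_A)_{A\ni i}\big),\qquad i=1,\dots,p,$$
where the hidden *sources* $U_A$ are independent and are indexed by sets $A$ of at most $\Delta$ inputs. The sources may take values in any spaces, and the mechanisms $\varphi_i$ are arbitrary. In causal terms, no $\Delta+1$ inputs have a common ancestor (Steudel and Ay, 2015). Duplicates and other deterministic relations are allowed.

**Lemma 3.** *If $\mu$ has fan-out $\Delta$, then $R_\mu(\delta)\le\delta^{-\Delta}$ and $\bar R_\mu(\varepsilon)\le\varepsilon^{-\Delta}$.*

*Proof.* See Appendix D. □

Let $\mathcal C(\Delta,K)$ consist of the mixtures of at most $K$ laws of fan-out $\Delta$, in each of which two inputs share at most $\Delta$ sources. A single input may depend arbitrarily on a number of sources proportional to $p$, so this family cannot be learned from few observations. Its random subspaces are much simpler.

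**Lemma 4.** *For $0<\varepsilon,\tau\le1/2$, there is a list $\mathcal M\subseteq\mathcal C(\Delta,K)$ with*
$$\log|\mathcal M|\le K\log(2K)\exp\big(C\varepsilon^{1-\Delta}\log^2(p/\tau)\big)$$
*such that every $\mu\in\mathcal C(\Delta,K)$ has some $\tilde\mu\in\mathcal M$ satisfying, for all $m$,*
$$\mathbb E\,\mathrm{TV}\big(\mu_{B_\varepsilon\cup\{m\}},\tilde\mu_{B_\varepsilon\cup\{m\}}\big)\le\tau.$$
*If each input has at most $s$ sources, the exponential can be replaced by $(p/\tau)^{Cs}$. The constant $C$ depends only on $\Delta$ and $q$.*

*Proof.* See Appendix E. □

Let $N^*(\varepsilon)$ be the least sample size at which some estimator is within $\varepsilon$ of all $p$ importances, with probability at least $0.95$, for every input law in $\mathcal C(\Delta,K)$ and every output.

**Theorem 5.** *Fix $\Delta\ge3$ and $q\ge2$. There is $\varepsilon_0>0$ such that, whenever $p^{-1/(8\Delta)}\le\varepsilon\le\varepsilon_0$ and $1\le K\le2^{\sqrt p}$,*
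$$\log N^*(\varepsilon)\asymp\log K+\varepsilon^{-\Delta}\log p+\varepsilon^{1-\Delta}\log^2p.\tag{4}$$
*If the input law is known, or if each input has at most a fixed number $s\ge1$ of sources, then for every $\Delta\ge1$ and in the same range,*
$$\log N^*(\varepsilon)\asymp\log K+\varepsilon^{-\Delta}\log p.\tag{5}$$
*The constants depend only on $\Delta$, $q$ and, where it appears, $s$.*

*Proof.* See Appendix F. □

The three terms of Equation 4 are the costs of the latent classes, of the unknown output, and of the unknown mechanisms. None can be removed.

Redundancy thus has a precise statistical price. Independent inputs require $p^{\Theta(1/\varepsilon)}$ observations. Recording each of them twice adds no information about $Y$, yet raises the requirement to $p^{\Theta(1/\varepsilon^2)}$.

## 5 Variants

### 5.1 Other impurity measures

The upper bounds use only that the impurity is $1/2$-Hölder on the probability simplex. The lower bounds use only that a binary output of mean $u\in[-1,1]$ has an impurity deficit of at least $cu^2$. Theorems 1 and 5 therefore also hold for the Gini index.

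### 5.2 Dependent sources

Blanca et al. (2022) prove the following for spectrally independent spin systems $\pi$ on graphs of bounded degree, with conditional marginals bounded below. There is a constant $C_0$ such that $\mathbb E\,D(\nu_H\|\pi_H)\le(1-\kappa/C_0)D(\nu\|\pi)$ whenever the random set $H$ omits each vertex with probability at least $\kappa$.

With such spins as sources, the proof of Lemma 3 gives $R_\mu(\delta)\le C_0\delta^{-\Delta}$. Theorem 1 hence covers these graphical models, as well as local functions of them when they are hidden.

### 5.3 Total information and the last level

The average over levels in Equation 1 is essential. Neither the sum of the importances nor the leave-one-out term is accessible, even for independent inputs.

**Proposition 6.** *Let the $p\ge2$ inputs be independent fair signs. Estimating either $I(V;Y)$ or $I(X_1;Y|V^{-1})$ within $1/25$, with probability $0.95$ for every binary output, requires at least $2^{p/2}/(5\sqrt p)$ observations.*

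*Proof.* See Appendix G. □

## 6 Illustration on a comparison problem

Let us consider a grid with $n\ge10$ columns and $\lceil\log_{10}n\rceil+1$ rows, in the manner of synchronization models (Abbe et al., 2018). Each vertex $v$ carries a hidden independent fair sign $\sigma_v$. Each edge $uv$ provides the input $\sigma_u\sigma_v$, and one more input $X_1$ is an independent fair sign. The output is $Y=X_1\sigma_a\sigma_z$, where $a$ and $z$ are the two bottom corners. Here $n\asymp p/\log p$.

**Proposition 7.** *In this problem, $Imp(X_1)\ge1/50$. However, $Y$ is independent of every set of fewer than $n$ inputs. Moreover, for any tree with $\Lambda$ leaves, the importances evaluated under $P$ sum to at most $\Lambda2^{-n}$.*

*Proof.* See Appendix H. □

Every polynomial of degree less than $n$ is therefore uncorrelated with $Y$. A tree needs $2^{\Omega(p/\log p)}$ leaves to capture a constant amount of information, whatever its splitting rule.

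Yet the inputs have fan-out 4, and each has at most two sources. By Theorem 5, polynomially many observations determine $Imp(X_1)$ to any fixed accuracy, without knowledge of the grid. The example also shows that the cells of Theorem 2 cannot in general be described by low-degree polynomials.

## 7 Conclusions

We have shown that MDI importances can be estimated in problems where the output itself cannot be learned. The sample size is bounded through the redundancy of the inputs (Section 3). For unknown mechanisms with bounded fan-out and overlap, we determined its logarithm up to constant factors (Section 4).

Three limitations remain. First, our estimators search over large finite sets, so the results concern data and not running time. Second, Theorem 1 is sharp over the families of Section 4, but we do not claim that it is sharp for each individual input law. Third, we do not know whether bounded redundancy alone permits estimation when nothing else is known about the inputs. Removing the condition on pairs of inputs from Equation 4 would be a first step.

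# Supplementary materials

## A Notation and standard facts

We write $X_{-W}$ for the inputs outside $W$, and $\mathrm{kl}(a,b)$ for the relative entropy between two Bernoulli laws. We freely use the chain rule, convexity and data processing for $D$, together with four facts.

**(A1) Shearer's inequality.** If $\pi$ is a product law and a random set $H$ contains each coordinate with probability at most $\theta$, then $\mathbb E\,D(\nu_H\|\pi_H)\le\theta D(\nu\|\pi)$. Indeed, by convexity, each term in the chain rule for $D(\nu_H\|\pi_H)$ is at most the corresponding term for $D(\nu\|\pi)$.

**(A2) Continuity.** If two laws $P,P'$ of $(Z,Y)$ are at total variation distance $T$, then $|H_P(Y|Z)-H_{P'}(Y|Z)|\le C_q\sqrt T$. This holds because $\mathbb E_P\|P(\cdot|Z)-P'(\cdot|Z)\|_1\le4T$, and entropy is bounded and $1/2$-Hölder.

**(A3) Covering.** For $\eta\le1$, the unit ball of an $r$-dimensional Euclidean space can be partitioned into at most $(5/\eta)^r$ sets of diameter at most $\eta$.

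**(A4) Hoeffding decomposition.** A function $h$ of independent variables $(U_j)$ is an orthogonal sum $\sum_{\mathcal T}h_{\mathcal T}$, with $\mathbb E[h|U_H]=\sum_{\mathcal T\subseteq H}h_{\mathcal T}$. The degree of a component is $|\mathcal T|$.

## B Proof of Theorem 1

*Step 1: a small noise does not increase redundancy.* Given $X\sim\mu$, replace each input independently by a uniform value with probability $\varepsilon^2/p$. The resulting law $\mu'$ satisfies $\mathrm{TV}(\mu,\mu')\le\varepsilon^2$, and it meets the assumption of Theorem 2 with $b=\varepsilon^2/(pq)$.

Each new input $X_i'$ is a function of $(X_i,\zeta_i)$, where the noise $\zeta$ is independent of $X$ and has a product law $\pi$. Given $\nu'$, let $\nu$ be the law of $(X,\zeta)$ with density $(d\nu'/d\mu')(X')$ with respect to $\mu\otimes\pi$. Then
$$D(\nu'\|\mu')=D(\nu_X\|\mu)+J,\qquad J=\mathbb E\,D(\nu_{\zeta|X}\|\pi).$$
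Data processing and convexity give
$$D(\nu'_S\|\mu'_S)\le D(\nu_{X_S}\|\mu_S)+\mathbb E\,D(\nu_{\zeta_S|X}\|\pi_S).$$
By (A1), $\mathrm{loss}_\delta(\nu')\ge\mathrm{loss}_\delta(\nu_X)+\delta J$. Since $R_\mu(\delta)\ge1/\delta$, it follows that $R_{\mu'}(\delta)\le R_\mu(\delta)$.

*Step 2: a distance.* For joint laws $P$ and $P'$, let $T_{m,k}$ be the average, over $B\in\mathcal P_k(V^{-m})$, of the total variation distance between their marginals on $(X_B,X_m,Y)$. Define the pseudometric
$$\mathrm{dist}(P,P')=\max_m\frac1p\sum_{k=0}^{p-1}\sqrt{T_{m,k}}.$$
By (A2) and Jensen's inequality, the error in Theorem 1 is at most $C\,\mathrm{dist}(\hat P,P)$.

Let $T_m(\delta)$ be the same average taken over $B_\delta$. When $\delta$ is uniform, $|B_\delta|$ is uniform. Hence, by Jensen's inequality,
$$\mathrm{dist}(P,P')\le\max_m\int_0^1\sqrt{T_m(\delta)}\,d\delta.$$

*Step 3: a finite set of candidates.* Let $\sum_zw_z\mu_z$ be a member of $\mathcal M$. For each $j\ge0$ with $2^j\varepsilon\le1/4$, put $\delta_j=2^{j+1}\varepsilon$ and $\lambda_j=2^{-8(j+1)}$. Apply Theorem 2 to $\mu'_z$ with each pair $(\delta_j,\lambda_j)$.

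Call two conditional laws $f(y|x)$ equivalent for $z$ if, for all $y$ and $j$, their functions $f(y|\cdot)$ lie in the same cell. There are at most $\exp((p/\varepsilon)^{CR})$ equivalence classes. Choose a representative in each. The candidates are the joint laws
$$\sum_zw_z\,\mu'_z(x)f_z(y|x),$$
where the mixture ranges over $\mathcal M$ and each $f_z$ is a representative. Their number $M$ satisfies $\log M\le\log|\mathcal M|+K(p/\varepsilon)^{CR}$.

Given $P$, take the member of $\mathcal M$ close to its input law, and let $f_z$ be equivalent to $P(y|x)$. Call this candidate $P^\circ$, and put $h=P(y|\cdot)-f_z(y|\cdot)$.

For $\delta\ge2\varepsilon$, take the largest $j$ with $\delta_j\le\delta$, so that $\delta<4\delta_j$. A $\delta_j$-subspace of $V$ contains $m$ with probability at least $1/2$, and the norm of a conditional expectation increases with the conditioning set. Therefore, under $\mu_z'$,
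$$\mathbb E\big\|\mathbb E[h|X_{B_\delta},X_m]\big\|^2\le4\lambda_j.$$
Summing over $y$ and averaging over $z$ gives $T_m(\delta)\le2\varepsilon^2+q\sqrt{\lambda_j}$. It follows that
$$\mathrm{dist}(P,P^\circ)\le2\varepsilon+\sqrt2\,\varepsilon+\sum_j4\delta_j\sqrt q\,\lambda_j^{1/4}\le(4+4\sqrt q)\varepsilon.$$

*Step 4: selection.* We use the minimum distance method of Yatracos (1985). For candidates $P_a,P_b$ and for each $m,k$, let $\psi_{abmk}(x,y)$ be the fraction of sets $B\in\mathcal P_k(V^{-m})$ such that
$$P_a(x_B,x_m,y)>P_b(x_B,x_m,y).$$
Define $\mathrm{dist}'$ as $\mathrm{dist}$, with $T_{m,k}$ replaced by $\max_{a,b}|\mathbb E_P\psi_{abmk}-\mathbb E_{P'}\psi_{abmk}|$. This pseudometric is at most $\mathrm{dist}$, and the two agree on pairs of candidates.

Let $\hat P$ be a candidate closest in $\mathrm{dist}'$ to the empirical law $P_N$. By Hoeffding's inequality, with probability at least $1-\gamma$, all $M^2p^2$ empirical means are within $\varepsilon^2$ of their expectations. Then $\mathrm{dist}'(P,P_N)\le\varepsilon$, and the triangle inequality gives
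$$\mathrm{dist}(\hat P,P)\le3\,\mathrm{dist}(P^\circ,P)+2\,\mathrm{dist}'(P,P_N)\le C\varepsilon.\qquad□$$

## C Proof of Theorem 2

Let $\pi_\delta$ be the law of a set containing each index independently with probability $\delta$. Consider the Markov chain that draws $W\sim\pi_\delta$ and resamples $X_W$ from $\mu(\cdot|X_{-W})$. Its transition operator $Qh=\mathbb E_S\mathbb E[h|X_S]$ is a positive semidefinite contraction on $L^2(\mu)$, and
$$\langle h,Qh\rangle=\mathbb E_S\|\mathbb E[h|X_S]\|^2.$$
Put $\beta=5+4\log((p+1)/b)$.

### C.1 One perturbed step

**Lemma 8.** *Let $(X,W,X')$ have any joint law, with $X\sim\nu$ and $X'\sim\nu'$. Let $c$ be the expected relative entropy of the conditional law of $(W,X')$ given $X$, with respect to one step of the chain. Then*
$$D(\nu'\|\mu)\le(1-1/R)\,D(\nu\|\mu)+2+\beta c.$$

*Proof.* We may assume $c<\infty$, so that $X'_{-W}=X_{-W}$. Write $c=\ell+\ell'$, where $\ell$ is the cost of $W$ given $X$ and $\ell'$ is the cost of $X'$ given $(X,W)$. Let $O=(W,X_{-W})$, and let $D_O$ be the relative entropy of its law with respect to its law under $\pi_\delta\otimes\mu$. The chain rule and convexity give
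$$D(\nu'\|\mu)\le D_O+\ell',\qquad D_O=D(\nu\|\mu)+\ell-L_W,\tag{6}$$
where $L_W=\mathbb E\,D\big(P_{X_W|O}\,\|\,\mu(\cdot|X_{-W})\big)$. We will compare $L_W$ with the loss under independent erasures.

*The coupling.* Let $\alpha_i=\Pr(i\in W\mid X,\,W\cap\{1,\dots,i-1\})$, so that $\ell=\sum_i\mathbb E\,\mathrm{kl}(\alpha_i,\delta)$. Given $(X,W)$, put each $i$ in a set $W'$ independently, with probability
$$u_i=\min\Big(1,\frac\delta{2\alpha_i}\Big)\ \text{ if }i\in W,\qquad v_i=\frac{(\delta/2-\alpha_i)_+}{1-\alpha_i}\ \text{ if }i\notin W.$$
Given $X$ and the first $i-1$ coordinates of both sets, $i$ belongs to $W'$ with probability exactly $\delta/2$. Thus $W'\sim\pi_{\delta/2}$, independently of $X$.

We use the bound $\mathrm{kl}(\alpha,\delta)\ge(\alpha-\delta)^2/(2\max(\alpha,\delta))$. If $\alpha_i<\delta/2$, it gives $\delta/2\le4\,\mathrm{kl}(\alpha_i,\delta)$. Otherwise it gives $(\delta-\alpha_i)^2/\alpha_i\le4\,\mathrm{kl}(\alpha_i,\delta)$. Since $\mathrm{kl}(u,1/2)\le(2u-1)^2$, in both cases
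$$(\delta/2-\alpha_i)_+\le4\,\mathrm{kl}(\alpha_i,\delta),\qquad\alpha_i\,\mathrm{kl}(u_i,1/2)\le4\,\mathrm{kl}(\alpha_i,\delta).$$
The first inequality yields
$$\mathbb E|W'\setminus W|\le4\ell.\tag{7}$$

Next, compare the law of $W'$ given $(X,W)$ with the product law that has parameter $1/2$ on $W$ and $1/(p+1)$ outside $W$. The latter depends only on $W$, so the expected relative entropy bounds $I(X;W'|W)$. Using $\mathrm{kl}(v,\frac1{p+1})\le v\log(p+1)+1/p$, we obtain
$$I(X;W'|W)\le4\ell\big(1+\log(p+1)\big)+1.\tag{8}$$

*Comparison of the losses.* For a set $T$ determined by $(W,W')$, let
$$\Gamma(T)=\mathbb E\,D\big(P_{X_T|W,W',X_{-T}}\,\|\,\mu(\cdot|X_{-T})\big).$$
By the chain rule, $\Gamma$ increases with $T$, and each added coordinate contributes at most $\log(1/b)$. By convexity, $\mathrm{loss}_{\delta/2}(\nu)\le\Gamma(W')$. With Equation 7, this gives
$$\mathrm{loss}_{\delta/2}(\nu)\le\Gamma(W\cap W')+4\ell\log(1/b)\le\Gamma(W)+4\ell\log(1/b).$$
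Moreover, $\Gamma(W)=L_W+I(X;W'|O)\le L_W+I(X;W'|W)$. Equations 8 and 3 now imply
$$L_W\ge D(\nu\|\mu)/R-2-(\beta-1)\ell.$$
Substituting into Equation 6 proves the lemma. □

### C.2 The chain rarely retains information

Let $X^0,\dots,X^{2n}$ be the stationary chain, with $n=\lceil R\log(p\log(1/b))\rceil$. Put
$$\rho_j(x,y)=Q^j(x,y)/\mu(y),\qquad L=3R+2\beta R\log(1/\lambda).$$
Let $\mathcal E$ be the event that $\rho_j(X^0,X^j)>e^L$ for every $j$ with $n<j\le2n$. We claim that
$$\Pr(\mathcal E)\le\lambda^{2n}.\tag{9}$$

Suppose that $\Pr(\mathcal E)>0$. Let $\tilde P$ be the law of the path, including its erased sets, conditioned on $\mathcal E$. Its relative entropy with respect to the stationary law is $\Lambda=-\log\Pr(\mathcal E)$. Put
$$G_j=\tilde{\mathbb E}\,D(\tilde P_{X^j|X^0}\|\mu).$$
Applying Lemma 8 conditionally on $X^0$ gives
$$G_j\le(1-1/R)G_{j-1}+2+\beta c_j,$$
where $c_j$ is the expected cost of step $j$ given $(X^0,X^{j-1})$. Conditioning on the whole past can only increase this cost, so $\sum_jc_j\le\Lambda$.

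Since $G_0\le p\log(1/b)$, we have $e^{-n/R}G_0\le1$. Solving the recursion and averaging yields
$$\frac1n\sum_{j=n+1}^{2n}G_j\le3R+\frac{\beta R\Lambda}n.$$
On the other hand, $\rho_j(x,\cdot)$ is a probability density with respect to $\mu$. Gibbs' inequality therefore gives $G_j\ge\tilde{\mathbb E}\log\rho_j(X^0,X^j)\ge L$ for each of these $j$. Hence $\Lambda\ge2n\log(1/\lambda)$, which is Equation 9.

### C.3 The partition

Outside $\mathcal E$, let $\theta$ be the first $j>n$ with $\rho_j(X^0,X^j)\le e^L$. Let $A_j$ be the operator whose kernel with respect to $\mu$ is
$$\frac{\Pr(X^0=x,\ X^j=y,\ \theta=j)}{\mu(x)\mu(y)}.$$
This kernel takes values in $[0,e^L]$ and has integral at most 1. Its Hilbert–Schmidt norm is thus at most $e^{L/2}$.

Put $A=\sum_{j=n+1}^{2n}A_jQ^{2n-j}$. Then $\|A\|_{HS}\le ne^{L/2}$. Also $\|A\|_{op}\le1$, because its kernel is nonnegative and dominated by that of $Q^{2n}$. By the Markov property and Equation 9, every $h$ with $|h|\le1$ satisfies
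$$\langle h,Q^{2n}h\rangle\le\langle h,Ah\rangle+\lambda^{2n}.$$

Let $r=\lceil n^2e^L\lambda^{-4n}\rceil$, and let $\Pi$ project on the first $r$ right singular vectors of $A$, or on all of them if there are fewer. Then $\|A(I-\Pi)\|_{op}\le\lambda^{2n}$. Using (A3), partition the functions $f$ according to $\Pi f$, with diameter $\lambda^{2n}$.

If $f$ and $f'$ share a cell, then $h=f-f'$ satisfies $|h|\le1$ and $\langle h,Q^{2n}h\rangle\le3\lambda^{2n}$. Jensen's inequality for the spectral measure of $h$ gives
$$\langle h,Qh\rangle\le\langle h,Q^{2n}h\rangle^{1/(2n)}\le2\lambda.$$
The logarithm of the number of cells is at most $r\log(5\lambda^{-2n})$. Since $n\le2R\log(p/b)$ and $\beta\le C\log(p/b)$, this is at most $(p/b)^{CR\log(1/\lambda)}$. □

## D Proof of Lemma 3

Given $\nu\ll\mu$, reweight the law of the sources by $(d\nu/d\mu)(X)$. The reweighted law has relative entropy $D(\nu\|\mu)$ with respect to the original one. The vector $X_S$ is a function of the sources $U_A$ with $A\cap S\ne\emptyset$, and each $A$ meets $S$ with probability at most $1-\delta^\Delta$. Data processing and (A1) give $\mathrm{loss}_\delta(\nu)\ge\delta^\Delta D(\nu\|\mu)$. The bound on $\bar R$ follows from $j+1\le2^{j\Delta}$. □

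## E Proof of Lemma 4

We first treat one component. Integrating out the sources with $|A|=1$, we view each mechanism as a conditional law $\varphi_i(x|\cdot)$ given the remaining sources. There are at most $\Delta p^2$ such sources, and at most $\Delta p$ for each input.

*Step 1: discretizing the sources.* Fix $A$, and let $\mu_u$ be the law of the inputs given $U_A=u$. Since $X_{-A}$ is independent of $U_A$, we have $0\le\mu_u(x)\le\mu(x_{-A})$. For independent copies $u_1,\dots,u_M$ of $U_A$, it follows that
$$\mathbb E\sum_x\Big|\frac1M\sum_{j=1}^M\mu_{u_j}(x)-\mu(x)\Big|\le\sum_x\frac{\mu(x_{-A})}{\sqrt M}\le\frac{q^\Delta}{\sqrt M}.$$
We can thus replace the sources, one at a time, by uniform variables on $M\le(p/\tau)^C$ points, at a total variation cost of at most $\tau/3$ in all.

*Step 2: simplifying the mechanisms.* Put $\eta=\tau/(3pq)$ and
$$d=\Delta+\big\lceil2\Delta^2\varepsilon^{1-\Delta}\log(1/\eta)\big\rceil.$$
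The functions of degree at most $d$ in the sources of input $i$ form a space of dimension at most $(1+\Delta pM)^d$. Using (A3), partition the possible mechanisms for $i$ so that, within a cell, every difference
$$h_x=\varphi_i(x|\cdot)-\tilde\varphi_i(x|\cdot)$$
has a projection of norm at most $\eta$ on this space. Choose a representative in each cell. These choices do not depend on the other mechanisms.

Replace the mechanisms by their representatives one at a time. Let $S=B_\varepsilon\cup\{m\}$, and let $H$ be the set of sources that meet $S\setminus\{i\}$. Replacing mechanism $i$ changes the law of $X_S$, in total variation, by at most
$$\frac12\sum_x\mathbb E\big|\mathbb E[h_x|X_{S\setminus\{i\}}]\big|\le\frac12\sum_x\big\|\mathbb E[h_x|U_H]\big\|.\tag{10}$$

Consider a component $\mathcal T$ of $h_x$ with degree larger than $d$. The sets $A\setminus\{i\}$, for $A\in\mathcal T$, have at most $\Delta-1$ elements, and each input belongs to at most $\Delta$ of them. Discard those containing $m$. A greedy choice then gives at least $(d-\Delta)/\Delta^2$ pairwise disjoint sets. Each of them misses $S$ independently with probability at least $\varepsilon^{\Delta-1}$. Therefore $\Pr(\mathcal T\subseteq H)\le\eta^2$.

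By (A4), the expectation of Equation 10 over $S$ is at most $q\eta$. The $p$ replacements thus cost at most $\tau/3$.

*Step 3: counting.* The logarithm of the number of possible families of sets $A$ is polynomial in $p$. For each family, the logarithm of the number of tuples of representatives is at most $pq(1+\Delta pM)^d\log(5/\eta)$. Finally, round the $K$ mixture weights to multiples of $1/\lceil3K/\tau\rceil$, at a cost of at most $\tau/3$. This gives the stated bound.

If each input has at most $s$ sources, the dimension in Step 2 is at most $M^s$, which gives the second bound. □

## F Proof of Theorem 5

### F.1 Upper bounds

It suffices to obtain an error of $C\varepsilon$ and rescale. If the input law is known, apply Theorem 1 and Lemma 3 with $|\mathcal M|=1$.

Otherwise we use random subspaces, as in Proposition 7 of Louppe et al. (2013). For each $m$, draw $n=\lceil C\varepsilon^{-2}\log p\rceil$ independent copies of $S=B_\varepsilon\cup\{m\}$. Let $Imp_S(X_m)$ be the importance of $X_m$ among the inputs in $S$. By Equation 2,
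$$\mathbb E\,Imp_S(X_m)=\frac1{1-\varepsilon}\int_\varepsilon^1\mathbb E\,I(X_m;Y|B_\delta)\,d\delta,$$
which is within $\varepsilon\log q$ of $Imp(X_m)$. By Hoeffding's inequality, with probability at least $0.99$, the average over the $n$ copies is within $\varepsilon$ of its mean for every $m$.

Take the list of Lemma 4 with $\tau=\varepsilon^2/(100pn)$. By Markov's inequality, with probability at least $0.99$, $\mathrm{TV}(\mu_S,\tilde\mu_S)\le\varepsilon^2$ for all $pn$ subspaces. Marginals of laws of fan-out $\Delta$ also have fan-out $\Delta$. We can therefore apply Theorem 1 on each subspace, using the marginals of the list, $R=\varepsilon^{-\Delta}$ and $\gamma=1/(100pn)$.

Averaging the resulting estimates gives an error of $C\varepsilon$ with probability at least $0.97$. Since $\log(p/\tau)\le C\log p$, the sample sizes are those of Equations 4 and 5.

### F.2 A function that few observations cannot detect

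Let $U$ be uniform on $\{\pm1\}^r$. Let $1\le d\le r$ and $M=C_r^d$. With independent standard Gaussian coefficients $w_T$, define
$$G_w(u)=M^{-1/2}\sum_{|T|=d}w_T\prod_{j\in T}u_j,\qquad F_w=\sin G_w.$$
Call $w$ *good* if the part $F_w^{=d}$ of degree $d$ satisfies $\|F_w^{=d}\|^2\ge1/6$.

We have $\mathbb E\langle F_w^{=d},G_w\rangle=\mathbb E[G_w\sin G_w]=e^{-1/2}$ and $\mathbb E\|G_w\|^2=1$. By Cauchy–Schwarz, $\mathbb E\|F_w^{=d}\|^2\ge e^{-1}$. This squared norm is at most 1, so $w$ is good with probability at least $e^{-1}-1/6>1/5$.

If $w$ is good and each $U_j$ is concealed independently with probability $\alpha$, then (A4) gives
$$\kappa:=\mathbb E\,\big(\mathbb E[F_w|\text{revealed coordinates}]\big)^2\ge(1-\alpha)^d/6.\tag{11}$$

Let $\xi$ be a sign with conditional mean $F_w(U)$. Under the *null*, let $\xi$ be an independent fair sign instead. We compare the two by the usual second moment method. For $N'$ independent pairs $(U,\xi)$, the mixture over $w$ satisfies, relative to the null,
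$$1+\chi^2=\mathbb E_{w,w'}\big(1+\langle F_w,F_{w'}\rangle\big)^{N'}\le\mathbb E\,e^{N'\langle F_w,F_{w'}\rangle}\le e^{N'^2/(2M)}.$$
The last step is Gaussian concentration, since the inner product is odd and $M^{-1/2}$-Lipschitz in $w$. If $N'^2\le M/10$, the total variation distance is therefore less than $0.12$.

Suppose that a quantity is zero under the null and exceeds $2\varepsilon$ for good $w$. An estimator that is $\varepsilon$-accurate with probability $0.95$ exceeds $\varepsilon$ with probability at most $0.05$ under the null, and at least $0.19$ under the mixture. Hence, if its data can be simulated from $N'$ pairs, then
$$N'>\sqrt{M/10}.\tag{12}$$

### F.3 Lower bounds

In each construction, $X_1$ is an independent fair sign and $Y=X_1\omega$, where $\omega$ is a sign independent of $X_1$. Unused inputs are constant. Pinsker's inequality gives
$$I(X_1;Y|B)=\log2-H(\omega|X_B)\ge\tfrac12\,\mathbb E\big(\mathbb E[\omega|X_B]\big)^2.\tag{13}$$
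Under each null, $Y$ is independent of the inputs. Taking $\varepsilon_0$ small forces $p$ to be large.

*The term $\varepsilon^{-\Delta}\log p$.* Let $r=\lfloor(p-1)/\Delta\rfloor$, let the inputs contain $\Delta$ copies of each $U_j$, and put $\omega=\xi$. Take $d=\lfloor(50\varepsilon)^{-\Delta}/2\rfloor$.

For $\delta\le50\varepsilon$, we have $\alpha=\delta^\Delta\le1/(2d)$. For good $w$, Equations 2, 11 and 13 give $Imp(X_1)\ge50\varepsilon/24>2\varepsilon$. Since $d\le p^{1/8}$, we have $M\ge p^{d/2}$. Equation 12 yields $\log N^*\ge c\,\varepsilon^{-\Delta}\log p$.

*The term $\log K$.* For $K\ge2$, let $r=\lfloor\log_2K\rfloor$ and let $U$ be the latent class. Let the inputs contain $\lceil\log_2(2r)\rceil$ copies of each $U_j$, and take $\omega=\xi$ and $d=\lceil r/2\rceil$.

For $\delta\le1/2$, we have $\alpha\le1/(2r)$, so $Imp(X_1)\ge1/48$ for good $w$. Since $M\ge2^r/(r+1)$, Equation 12 yields $\log N^*\ge c\log K-C$.

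In these two constructions the input law is fixed, and each input has at most one source. Together they prove the lower bound of Equation 5.

*The term $\varepsilon^{1-\Delta}\log^2p$.* Take a complete binary tree of depth $h$, with $n=2^h$ leaves and $p^{1/3}/2<n\le p^{1/3}$. Give each vertex $v$ an independent fair sign $\sigma_v$, and let $\omega$ be the sign of the root. Give each leaf $l$ an independent pair $(U^l,\xi_l)$, all with the same $w$, and with
$$r=\lfloor\sqrt p\rfloor,\qquad d=\big\lfloor h\,(11\varepsilon)^{1-\Delta}/10\big\rfloor.$$
Besides $X_1$, the inputs are:

- the product $\sigma_u\sigma_v$ for each edge $uv$;
- the product $\sigma_l\xi_l$ for each leaf $l$;
- $\Delta-1$ copies of each coordinate $U^l_j$.

There are at most $p$ inputs in all. Each $\sigma_v$ affects at most three of them, each $U_j^l$ affects $\Delta$, and two inputs share at most one source. The input law thus belongs to $\mathcal C(\Delta,1)$.

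Let $w$ be good, let $\delta\le11\varepsilon\le1/4$, and put $t=1-\delta$. Let $e_l$ indicate that $B_\delta$ contains $\sigma_l\xi_l$ and all edges between $l$ and the root. Let $g_l$ be the conditional mean of $F_w(U^l)$ given its revealed coordinates. Multiplying the observed inputs along each path shows that
$$Z=\omega\sum_le_l\,\xi_l\,g_l$$
is a function of $B_\delta$ and $X_{B_\delta}$.

The variables $\xi_lg_l$ are independent of one another and of the indicators. Their first and second moments both equal $\kappa$, as defined in Equation 11 with $\alpha=\delta^{\Delta-1}$. Since $(1-\alpha)^d\ge e^{-2\alpha d}\ge e^{-h/5}$, for large $p$ we have
$$a:=\mathbb E[\omega Z]=nt^{h+1}\kappa\ge\tfrac18(3/2)^he^{-h/5}\ge1.$$
There are $n^22^{-j-1}$ ordered pairs of distinct leaves whose paths share exactly $j$ edges. Therefore
$$\mathbb E Z^2\le a+\frac{a^2}2\sum_{j\ge0}(2t)^{-j}\le a+\tfrac32a^2.$$
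By Cauchy–Schwarz, $\mathbb E(\mathbb E[\omega|X_{B_\delta}])^2\ge a^2/\mathbb EZ^2\ge2/5$. Equations 2 and 13 then give $Imp(X_1)\ge11\varepsilon/5>2\varepsilon$.

A sample of size $N$ can be simulated from $nN$ pairs. Since $d\le p^{1/4}$, we have $M\ge p^{d/5}$. Equation 12 yields
$$\log N^*\ge c\,d\log p\ge c'\varepsilon^{1-\Delta}\log^2p.$$
Taking the largest of the three bounds proves the lower bound of Equation 4. □

## G Proof of Proposition 6

Let the inputs be $X_1$ and $U$, with $r=p-1$ and $d=\lceil r/2\rceil$, and let $Y=X_1\xi$. Both quantities vanish under the null. For good $w$, Equations 11 and 13 show that both are at least $1/12>2/25$. Since $M\ge2^{p-1}/p$, Equation 12 gives the result. □

## H Proof of Proposition 7

If a set of edges connects $a$ to $z$, its inputs determine $\sigma_a\sigma_z$. Otherwise, flipping all signs in the component of $a$ preserves these inputs and reverses $\sigma_a\sigma_z$. Hence $Y$ is independent of a set of inputs unless the set contains $X_1$ and a path from $a$ to $z$. Such a path has at least $n-1$ edges, which proves the independence claim.

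The inputs along a simple path are independent fair signs. A leaf of a tree on which $Y$ is not fair therefore has probability at most $2^{-n}$. The importances of the tree sum to the information between its leaf and $Y$, which is thus at most $\Lambda2^{-n}\log2$.

Finally, Equation 2 gives
$$Imp(X_1)=\log2\int_0^1\Pr(B_\delta\text{ connects }a\text{ to }z)\,d\delta.$$
We bound the integrand by a Peierls argument. Let $k$ be the number of rows. If $a$ and $z$ are disconnected, the erased edges contain a simple dual path that enters through the bottom row and leaves through another side of the grid.

There are at most $3^{\ell-1}$ such paths of length $\ell$ with a given first edge. If $\ell<k$, the path cannot reach the top, so its first edge lies within distance $\ell$ of a bottom corner. For $\delta\le1/30$, the probability of disconnection is therefore at most
$$\sum_{\ell\ge1}2\ell\,3^{\ell-1}\delta^\ell+n\sum_{\ell\ge k}3^{\ell-1}\delta^\ell<0.12.$$
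It follows that $Imp(X_1)\ge0.88\,(\log2)/30>1/50$. □
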